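\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Maximal Inequalities for Arbitrary Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the inequalities of Jiao, Han, and Weissman for the mean of a variable selected from $n$ centered variables with bounded Orlicz norms. The key observation is that their information measure $H(T;q)$ is built from the reciprocal norms of Bernoulli score functions. The equality case of H\"older's inequality then replaces their optimization lemma and covers all exponents at once. The same scores give the exact worst-case bias for every distribution of the selection index.
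\end{abstract}

\section{Introduction}

Let $\bZ=(Z_1,\ldots,Z_n)$ be a vector of integrable random variables with mean zero, and let $T\in\{1,\ldots,n\}$ be a random index on the same probability space. No independence is assumed. The quantity of interest is the selection bias $\E[Z_T]$. The following classical result controls it uniformly over all rules $T$. The notation is recalled in Section~\ref{sec.prelim}.

\begin{lemma}[\cite{pollard}]\label{lemma.classical}
If $\max_i\norm{Z_i}_\psi\leq\sigma$ for an Orlicz function $\psi$, then $\E[\max_i Z_i]\leq\sigma\,\psi^{-1}(n)$, where $\psi^{-1}(y)=\inf\{x\geq0:\psi(x)>y\}$.
\end{lemma}

Bounds that adapt to the rule were obtained by Russo and Zou~\cite{russo} for sub-Gaussian variables and were extended to other tails in~\cite{dependence}. Jiao, Han, and Weissman~\cite{jhw} then found an adaptive version of Lemma~\ref{lemma.classical}, which is Theorem~\ref{thm.main} below. Writing $r_i=P_T(i)$, their bound for $p$-norms is expressed through
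\begin{align}\label{eqn.H}
H(T;q)=\begin{cases}
\sum_i\min\{r_i,1-r_i\} & q=1,\\[2pt]
\Big(\sum_i\big(r_i^{1/(1-q)}+(1-r_i)^{1/(1-q)}\big)^{1-q}\Big)^{1/q} & 1<q<\infty,\\[2pt]
\frac12\,\ind(T\text{ is not deterministic}) & q=\infty,
\end{cases}
\end{align}
where indices with $r_i\in\{0,1\}$ contribute zero. Orlicz norms were later used for related bounds on probabilities of events~\cite{esposito,liu}, but the proof in~\cite{jhw} is the only one of Theorem~\ref{thm.main} that we know.

This paper gives a simpler proof of the whole theorem, including its intermediate inequalities. The use of centering, duality, and convexity comes from~\cite{jhw}, and the direct application of the Fenchel--Young inequality follows~\cite[Theorem~4]{dependence}. There are two simplifications.
\begin{enumerate}
\item \emph{No minimization has to be carried out.} In~\cite{jhw}, the measure~\eqref{eqn.H} is reached by identifying an Amemiya norm with the $q$-norm, treating $p=1$ separately, and minimizing $r(1-a)^q+(1-r)a^q$ by calculus. We replace these steps with H\"older's inequality and one identity. If $B$ is Bernoulli with mean $r\in(0,1)$, then for every function $f$,
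\begin{align}\label{eqn.score}
\E[Sf(B)]=f(1)-f(0),\qquad\text{where}\quad S=\frac{B}{r}-\frac{1-B}{1-r}.
\end{align}
The variable $S$ is the \emph{score} of $B$. In terms of scores, the three cases of~\eqref{eqn.H} are a single formula. Pairing a score with H\"older's inequality is the idea behind the $L^p$ Cram\'er--Rao bounds, which go back to Barankin~\cite{barankin}.
\item \emph{No change of measure is needed.} We expand $Z_T$ in the indicators of the events $\{T=i\}$. This removes the densities $dP_{Z_i|T=i}/dP_{Z_i}$ and the data processing step from $Z_i$ to $\bZ$.
\end{enumerate}

Section~\ref{sec.prelim} lists the textbook inequalities that we use, and Section~\ref{sec.main} contains the proof and a discussion of sharpness. Appendix~\ref{sec.aux} checks the textbook facts, including their endpoint cases.

\section{Preliminaries}\label{sec.prelim}

An Orlicz function is a convex $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. Its conjugate is $\psi^*(y)=\sup_{x\geq0}(xy-\psi(x))$. Both functions are convex and nondecreasing, and the definition of $\psi^*$ gives the Fenchel--Young inequality $xy\leq\psi(x)+\psi^*(y)$ for $x,y\geq0$. The Luxemburg and Amemiya norms are
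\begin{align}
\norm{X}_\psi=\inf\{s>0:\E\psi(|X|/s)\leq1\},\qquad
\norm{X}^A_{\psi^*}=\inf_{t>0}\frac{1+\E\psi^*(t|X|)}{t}.
\end{align}
We write $\norm{X}_p$ for the $L^p$ norm of a random variable and $|v|_q$ for the $\ell^q$ norm of a vector. The exponents $p,q\in[1,\infty]$ always satisfy $1/p+1/q=1$, and $0\cdot\infty=0$.

We use Jensen's inequality in the following form. If $B$ is Bernoulli, $\pi=\E[B|\bZ]$, $a\in\mathbb{R}$, and $\varphi:\mathbb{R}\to[0,\infty]$ is convex, then
\begin{align}\label{eqn.jensen}
\E\varphi(\pi)\leq\E\varphi(B),\qquad \norm{\pi-a}_q\leq\norm{B-a}_q.
\end{align}
We also use H\"older's inequality and the fact that it is attained. If $S$ takes finitely many values, all nonzero, then some function $Y$ of $S$ satisfies
\begin{align}\label{eqn.attain}
\E[SY]=\norm{S}_p\norm{Y}_q=1.
\end{align}

\section{Main results}\label{sec.main}

Put $B_i=\ind(T=i)$ and $\pi_i=\E[B_i|\bZ]=P_{T|\bZ}(i|\bZ)$. We fix $\sigma>0$, since all the $Z_i$ vanish if their norms are zero.

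\begin{theorem}[{\cite[Theorem~1]{jhw}}]\label{thm.main}
Assume that $Z_1,\ldots,Z_n$ have mean zero. If $\max_i\norm{Z_i}_\psi\leq\sigma$ for an Orlicz function $\psi$, then for all $a_1,\ldots,a_n\in\mathbb{R}$,
\begin{align}
|\E[Z_T]|&\leq\sigma\sum_{i=1}^n\inf_{a\in\mathbb{R}}\norm{\pi_i-a}^A_{\psi^*}\label{eqn.A}\\
&\leq\sigma\inf_{t>0}\frac1t\Big(n+\sum_{i=1}^n\big[r_i\psi^*(t|1-a_i|)+(1-r_i)\psi^*(t|a_i|)\big]\Big).\label{eqn.B}
\end{align}
If $\max_i\norm{Z_i}_p\leq\sigma$ for some $1\leq p\leq\infty$, then
\begin{align}
|\E[Z_T]|&\leq\sigma n^{1/p}\Big(\sum_{i=1}^n\inf_{a\in\mathbb{R}}\E|\pi_i-a|^q\Big)^{1/q}\label{eqn.C}\\
&\leq\sigma n^{1/p}H(T;q).\label{eqn.D}
\end{align}
For $q=\infty$, the last factor in~\eqref{eqn.C} is read as $\max_i\inf_a\norm{\pi_i-a}_\infty$.
\end{theorem}

\begin{proof}
We have $Z_T=\sum_iZ_iB_i$. Conditioning on $\bZ$ and using $\E[Z_i]=0$ gives $\E[Z_iB_i]=\E[Z_i(\pi_i-a)]$ for every $a$. Hence
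\begin{align}\label{eqn.start}
|\E[Z_T]|\leq\sum_{i=1}^n\inf_a\E|Z_i(\pi_i-a)|.
\end{align}

In the Orlicz case, let $t>0$ and $s>\sigma$, so that $\E\psi(|Z_i|/s)\leq1$. The Fenchel--Young inequality for $|Z_i|/s$ and $t|\pi_i-a|$, followed by Jensen's inequality, gives
\begin{align}
\frac{\E|Z_i(\pi_i-a)|}{s}\leq\frac{1+\E\psi^*(t|\pi_i-a|)}{t}\leq\frac{1+\E\psi^*(t|B_i-a|)}{t}.
\end{align}
The infimum of the middle term over $(t,a)$ is the $i$th summand in~\eqref{eqn.A}, so letting $s\downarrow\sigma$ and using~\eqref{eqn.start} proves~\eqref{eqn.A}. That infimum is at most the right-hand term at $(t,a_i)$, and summing over $i$ proves~\eqref{eqn.B}.

In the $p$-norm case, let $d_i=\inf_a\norm{\pi_i-a}_q$. H\"older's inequality turns~\eqref{eqn.start} into $|\E[Z_T]|\leq\sigma\sum_id_i\leq\sigma n^{1/p}|d|_q$, which is~\eqref{eqn.C}.

For~\eqref{eqn.D}, we may ignore indices with $r_i\in\{0,1\}$, for which $\pi_i$ is constant and $d_i=0$. For any other index, let $S_i$ be the score of $B_i$, and choose $Y=f(B_i)$ satisfying~\eqref{eqn.attain} with $S=S_i$. By~\eqref{eqn.score}, $f(1)-f(0)=1$. In other words, $Y=B_i-a$ with $a=-f(0)$. Thus, by~\eqref{eqn.jensen},
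\begin{align}\label{eqn.key}
d_i\leq\norm{B_i-a}_q=\frac{1}{\norm{S_i}_p}.
\end{align}
Finally, \eqref{eqn.H} is the $\ell^q$ norm of the numbers $1/\norm{S_i}_p$, written out. Indeed, $1/\norm{S_i}_\infty=\min\{r_i,1-r_i\}$ and $1/\norm{S_i}_1=1/2$, while for $1<p<\infty$,
\begin{align}
\norm{S_i}_p^{-q}=\big(r_i^{1-p}+(1-r_i)^{1-p}\big)^{-q/p},\qquad 1-p=\frac1{1-q},\qquad -\frac qp=1-q.
\end{align}
Therefore $|d|_q\leq H(T;q)$.
\end{proof}

\subsection{Discussions}

The scores also show what can be said from the law of $T$ alone. This is not needed for Theorem~\ref{thm.main}. Let $\norm{\cdot}$ be a $p$-norm or a Luxemburg norm, suppose that $\max_i\norm{Z_i}\leq\sigma$, and put $I=\{i:0<r_i<1\}$. Since $Z_i$ is centered, $\E[Z_i(1-B_i)]=-\E[Z_iB_i]$. So $\E[Z_iB_i]=0$ for $i\notin I$, and
\begin{align}
\E[Z_i|B_i]=\E[Z_iB_i]\cdot S_i\qquad\text{for } i\in I.
\end{align}
By Jensen's inequality on the events $\{B_i=0\}$ and $\{B_i=1\}$, the left side has norm at most $\sigma$. Hence $|\E[Z_iB_i]|\leq\sigma/\norm{S_i}$, and
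\begin{align}\label{eqn.sharp}
|\E[Z_T]|\leq\sigma\sum_{i\in I}\frac1{\norm{S_i}}.
\end{align}
For $p$-norms, \eqref{eqn.sharp} is implicit in the proof in~\cite{jhw}, and it implies $|\E[Z_T]|\leq\sigma n^{1/p}H(T;q)$. The derivation above reaches this bound without conjugate functions or centering constants.

The bound~\eqref{eqn.sharp} is attained for every law of $T$. Take $Z_i=\sigma S_i/\norm{S_i}$ for $i\in I$, and $Z_i=0$ otherwise. By~\eqref{eqn.score}, $\E[S_i]=0$ and $\E[S_iB_i]=1$, so these variables are centered and give equality. In particular, the right side of~\eqref{eqn.sharp} never exceeds the corresponding bound in~\eqref{eqn.B}, \eqref{eqn.D}, or Lemma~\ref{lemma.classical}.

For $p=2$, the estimate for a single index is the classical bound on a conditional mean (see Mallows and Richter~\cite{mallows}), and the example with uniform $T$ is the extremal one of Arnold and Groeneveld~\cite{ag}. Bounds on the expected maximum for other $p$ were studied by Arnold~\cite{arnold}. A similar reduction to a single indicator is used for $f$-divergences in~\cite{esposito,liu}.

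\appendix

\section{Proofs of the classical facts}\label{sec.aux}

\subsection{Proof of~(\ref{eqn.jensen})}
Since $0\leq\pi\leq1$, convexity gives $\varphi(\pi)\leq\pi\varphi(1)+(1-\pi)\varphi(0)$, and the right side has expectation $\E\varphi(B)$. The choice $\varphi(x)=|x-a|^q$ gives the norm inequality for finite $q$, and letting $q\to\infty$ gives it for $q=\infty$.

\subsection{Proof of~(\ref{eqn.attain})}
For $p<\infty$, take $Y=S|S|^{p-2}$, so that $\E[SY]=\norm{S}_p^p$ and $\norm{Y}_q=\norm{S}_p^{p-1}$. For $p=\infty$, take $Y=S\,\ind(|S|=\norm{S}_\infty)$, so that $SY=\norm{S}_\infty|Y|$. Then divide $Y$ by $\E[SY]>0$.

\end{document}
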